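# DESCENT DIRECTIONS FOR NONSMOOTH EQUILIBRIUM PROBLEMS: A SHORT PROOF AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized gap functions $\varphi_\alpha$ of an equilibrium problem on a compact convex set. The bifunction is directionally differentiable in the first variable, convex in the second, and satisfies a concavity-type inequality. A theorem of Castellani and Pappalardo asserts that, at a point which is not a solution, the auxiliary problem supplies a descent direction for $\varphi_\alpha$ once $\alpha$ is small. Their proof establishes a derivative inequality and converts it into descent by Danskin's formula. We first obtain this inequality from a single comparison, with an explicit threshold for $\alpha$ and without their assumption on the interchange of limits. We then prove descent directly when the bifunction is directionally differentiable or Lipschitz in the first variable *uniformly* with respect to the second. The last section shows that some additional condition is needed: under the printed hypotheses alone, both Danskin's formula and descent can fail.

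*Mathematics Subject Classification*: 90C30, 90C33, 49M37.

*Key words and phrases*: Equilibrium problems, Gap functions, Descent directions.

## 1. Introduction

Optimization problems, variational inequalities and Nash games are all instances (see [4]) of the problem

$$(EP)\qquad \text{find }\ \bar x\in C\ \text{ s.t. }\ f(\bar x,y)\ge 0,\qquad \forall y\in C.$$

Here $C\subseteq\mathbb R^n$ is nonempty, compact and convex. As in [5], $f$ belongs to the class $\mathcal A$ of the bifunctions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for every $z\in C$, the function $f(\cdot,z)$ has finite directional derivatives, $f(z,\cdot)$ is convex and $f(z,z)=0$.

Gap functions turn *(EP)* into a minimization problem [8]. The idea of reducing a regularization parameter until a descent direction appears was used for variational inequalities in [9] and for differentiable equilibrium problems in [1, 3]. Castellani and Pappalardo [5] extended it to the class $\mathcal A$. Locally Lipschitz data were later treated in [2] by means of generalized directional derivatives.

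We write $D_xf(x,y;u)$ for the derivative of $f(\cdot,y)$ at $x$ in the direction $u$. We fix a continuously differentiable bifunction $h$ which is nonnegative on $C\times C$ and such that, for every $z\in C$, $h(z,z)=0$ and $h(z,\cdot)$ is strictly convex. For $\alpha>0$ and $x\in C$ we put

$$f_\alpha=f+\alpha h,\qquad \varphi_\alpha(x)=-\min_{y\in C}f_\alpha(x,y),$$

and we denote the unique minimizer by $y_\alpha(x)$. We call $d$ a *descent direction* for $\varphi_\alpha$ at $x$ if

$$D^+\varphi_\alpha(x;d)=\limsup_{t\to0^+}\frac{\varphi_\alpha(x+td)-\varphi_\alpha(x)}{t}<0.$$

When the limit exists, it is denoted by $D\varphi_\alpha(x;d)$.

The main result of [5], Theorem 4.2, has two hypotheses on $f\in\mathcal A$. The first is

$$f(x,y)+D_xf(x,y;y-x)\ge0,\qquad\forall x,y\in C.\tag{1}$$

The second is that, for all $x,y\in C$ and with $z$ varying in $C$,

$$\lim_{z\to y}\lim_{t\to0^+}\frac{f(x+t(z-x),z)-f(x,z)}{t}=\lim_{t\to0^+}\lim_{z\to y}\frac{f(x+t(z-x),z)-f(x,z)}{t}.\tag{2}$$

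The conclusion is that, if $x\in C$ does not solve *(EP)*, then $y_\alpha(x)-x$ is a descent direction for all small $\alpha$. The proof shows, by contradiction along a sequence $\alpha_k\to0$, that the right-hand side of

$$D\varphi_\alpha(x;y_\alpha(x)-x)=-D_xf_\alpha(x,y_\alpha(x);y_\alpha(x)-x)\tag{3}$$

is negative. Formula (3) itself is stated for the whole class $\mathcal A$, with a reference to Danskin [6].

In Section 2 we prove the same negativity for every $f\in\mathcal A$ satisfying (1), without (2) and without any limit in $\alpha$. This gives the theorem of [5] in every case in which (3) is valid. In Section 3 we prove descent without assuming (3), for bifunctions satisfying (1) which are uniformly differentiable or uniformly Lipschitz. No differentiation theorem for max-functions is invoked. In Section 4 we show that (1) and (2) imply neither (3) nor descent. Thus the theorem of [5], read literally with no further regularity, is false, and we do not claim it in that form.

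The use of (1) to bound the derivative comes from [5, Theorem 4.3], and weighing the gap against a term of order $\alpha$ is the idea behind the methods of [1, 3, 9]. For Lipschitz data the closest earlier work is [2]. The localization of minimizers in Section 3 is a standard convexity device (see, for instance, [7]). Our contribution is the short self-contained argument and the counterexample.

## 2. Directionally Differentiable Equilibrium Problems

It is enough to compare $y_\alpha(x)$ with one point, independent of $\alpha$, at which $f(x,\cdot)$ is negative.

**Theorem 2.1.** *Suppose that $f\in\mathcal A$ satisfies (1) and that $x\in C$ does not solve (EP). Then there exist $c>0$ and $\bar\alpha>0$ such that*

$$D_xf_\alpha(x,y_\alpha(x);y_\alpha(x)-x)\ge c,\qquad\forall\alpha\in(0,\bar\alpha].\tag{4}$$

*In particular, for these $\alpha$, $y_\alpha(x)-x$ is a descent direction whenever (3) holds.*

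*Proof.* Choose $\bar y\in C$ with $f(x,\bar y)=-2c<0$. By compactness there is $M>0$ such that

$$h(x,\bar y)-h(x,y)-\langle\nabla_xh(x,y),y-x\rangle\le M,\qquad\forall y\in C.$$

Let $0<\alpha\le\bar\alpha=c/M$ and $y=y_\alpha(x)$. The inequality $f_\alpha(x,y)\le f_\alpha(x,\bar y)$ gives

$$f(x,y)-\alpha\langle\nabla_xh(x,y),y-x\rangle\le f(x,\bar y)+\alpha M\le-c.\tag{5}$$

By (1), the left-hand side is at least $-D_xf_\alpha(x,y;y-x)$. ■

For $h(x,y)=\|x-y\|^2$ one may take $M=2(\operatorname{diam}C)^2$, so that $\bar\alpha=|f(x,\bar y)|/\big(4(\operatorname{diam}C)^2\big)$.

## 3. Uniformly Differentiable and Uniformly Lipschitz Equilibrium Problems

When $x$ moves, so does the minimizer $y_\alpha(x)$. We therefore let the second argument vary in the difference quotient, and for $x,y\in C$ we put

$$\underline Df(x,y)=\liminf_{t\to0^+,\ z\to y}\frac{f(x+t(y-x),z)-f(x,z)}{t},\tag{6}$$

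where $z\in C$ and $z=y$ is allowed.

**Definition 3.1.** A bifunction $f\in\mathcal A$ is called

(a) *uniformly differentiable* at $x\in C$ if, for every $y\in C$, the quotient in (6) tends to $D_xf(x,y;y-x)$ as $(t,z)\to(0^+,y)$;

(b) *uniformly Lipschitz* at $x\in C$ if there is $L$ such that $|f(u,z)-f(v,z)|\le L\|u-v\|$ for all $z\in C$ and all $u,v\in C$ in a neighbourhood of $x$.

Continuously differentiable bifunctions have both properties, and locally Lipschitz bifunctions have the second. The following substitute for (3) requires neither.

**Theorem 3.1.** *Let $f\in\mathcal A$, $x\in C$, $\alpha>0$ and $y=y_\alpha(x)$. Then*

$$D^+\varphi_\alpha(x;y-x)\le-\underline Df(x,y)-\alpha\langle\nabla_xh(x,y),y-x\rangle.\tag{7}$$

*If $f$ is uniformly differentiable at $x$, then (3) holds.*

*Proof.* Since $h$ is continuously differentiable, the right-hand side of (7) equals $-\underline Df_\alpha(x,y)$. Put $x_t=x+t(y-x)$ and take any real $b<\underline Df_\alpha(x,y)$; if there is none, (7) is trivial. For some $\varepsilon\in(0,1)$ we have

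$$f_\alpha(x_t,z)\ge f_\alpha(x,z)+bt\qquad\text{if } 0<t<\varepsilon,\ z\in C,\ \|z-y\|\le\varepsilon.\tag{8}$$

As $y$ is the unique minimizer, there is $\delta>0$ such that $f_\alpha(x,\cdot)\ge f_\alpha(x,y)+\delta$ on the compact, possibly empty, set $S=\{z\in C:\|z-y\|=\varepsilon\}$. Since $f_\alpha(x_t,y)\to f_\alpha(x,y)$, for all small $t$ inequality (8) gives $f_\alpha(x_t,\cdot)>f_\alpha(x_t,y)$ on $S$.

By convexity, $f_\alpha(x_t,\cdot)\le f_\alpha(x_t,y)$ on the segment from $y$ to $z_t=y_\alpha(x_t)$. This segment therefore misses $S$, and (8) applies to $z_t$:

$$\varphi_\alpha(x_t)=-f_\alpha(x_t,z_t)\le-f_\alpha(x,z_t)-bt\le\varphi_\alpha(x)-bt.$$

This proves (7). The last assertion follows from (7) and the lower bound $\varphi_\alpha(x_t)-\varphi_\alpha(x)\ge f_\alpha(x,y)-f_\alpha(x_t,y)$. ■

**Theorem 3.2.** *Suppose that $f\in\mathcal A$ satisfies (1), that $x\in C$ does not solve (EP), and that $f$ is uniformly differentiable or uniformly Lipschitz at $x$. Then, with the constants of Theorem 2.1,*

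$$D^+\varphi_\alpha(x;y_\alpha(x)-x)\le-c<0,\qquad\forall\alpha\in(0,\bar\alpha].$$

*Proof.* By (5) and (7), it suffices to show that $\underline Df(x,y)\ge-f(x,y)$ for all $y\in C$. In the uniformly differentiable case this is (1).

In the uniformly Lipschitz case, fix $z\in C$ and put $u_t=x+t(z-x)$. The function $t\mapsto f(u_t,z)/(1-t)$ is continuous on $[0,1)$, and its right derivative is

$$\frac{f(u_t,z)+D_xf(u_t,z;z-u_t)}{(1-t)^2}\ge0.$$

Hence it is nondecreasing, and $f(u_t,z)\ge(1-t)f(x,z)$. For small $t$, independently of $z$, it follows that

$$\frac{f(x+t(y-x),z)-f(x,z)}{t}\ge-f(x,z)-L\|z-y\|.$$

The right-hand side tends to $-f(x,y)$ as $z\to y$. ■

## 4. An Equilibrium Problem without Descent

The last hypothesis of Theorem 3.2 cannot be removed, nor can it be replaced by (2). This section is not used in the preceding proofs.

Let $C=[0,1]^2$ and $h(x,y)=\|x-y\|^2$. For $x\in\mathbb R^2$ and $s\in\mathbb R$ define

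$$q(s)=s^2-\frac s2,\qquad r(x,s)=\begin{cases}x_1\exp\left(-\dfrac{s}{x_1}-\dfrac{|x_2|}{x_1^2}\right)&\text{if }x_1>0,\\[2mm]0&\text{if }x_1\le0,\end{cases}$$

and put

$$p(x,y)=r(x,y_2)-r(x,|x_2|),\qquad f(x,y)=q(y_1)-q(x_1)+p(x,y).$$

**Theorem 4.1.** *The bifunction $f$ belongs to $\mathcal A$, is continuous on $C\times C$, and satisfies (1) and (2). The origin does not solve (EP), and for every $\alpha>0$*

$$\liminf_{t\to0^+}\frac{\varphi_\alpha(t\,y_\alpha(0))-\varphi_\alpha(0)}{t}>0.$$

*Proof.* Clearly $f(x,\cdot)$ is convex and $f(z,z)=0$ for $z\in C$. Continuity on $C\times C$ follows from the bound $0\le r(x,s)\le x_1$, valid for $x_1,s\ge0$.

*Directional derivatives.* Fix $y\in C$. Where $x_1\ne0$, the function $p(\cdot,y)$ is a smooth function of $(x_1,|x_2|)$, so it is directionally differentiable. Now let $x_1=0$, so that $p(x,y)=0$, and let $u$ be a direction. If $u_1\le0$, then $p(x+tu,y)=0$. If $u_1>0$ and $(x_2,u_2)\ne(0,0)$, then

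$$|p(x+tu,y)|\le tu_1\exp\left(-\frac{|x_2+tu_2|}{t^2u_1^2}\right)=o(t).$$

If $u_1>0$ and $x_2=u_2=0$, then $p(tu,y)/t=u_1(e^{-y_2/(tu_1)}-1)$, which tends to $-u_1$ for $y_2>0$ and vanishes for $y_2=0$. Thus $f\in\mathcal A$, and the three cases also show that

$$p(x,y)=D_xp(x,y;y-x)=0\qquad\text{if }x,y\in C\text{ and }x_1=0.\tag{9}$$

*Condition (2).* As $f$ is continuous on $C\times C$, condition (2) says that $y\mapsto D_xf(x,y;y-x)$ is continuous on $C$. For $x_1=0$ this follows from (9). For $x_1>0$ it holds because the absolute values can be dropped on $C$, which leaves a smooth expression.

*Condition (1).* Let $x,y\in C$ and $v=y-x$. Since $q(y_1)-q(x_1)-q'(x_1)v_1=v_1^2$, we must show that

$$p(x,y)+D_xp(x,y;v)\ge-v_1^2.$$

By (9) we may assume $x_1>0$, and we again drop the absolute values. Write $r_s=\partial r/\partial s$. Convexity gives $p(x,y)\ge r_s(x,x_2)v_2$, while

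$$D_xp(x,y;v)=\langle\nabla_xr(x,y_2)-\nabla_xr(x,x_2),v\rangle-r_s(x,x_2)v_2.$$

By the mean value theorem there is $s$ between $x_2$ and $y_2$ such that

$$p(x,y)+D_xp(x,y;v)\ge v_2\langle\nabla_xr_s(x,s),v\rangle.$$

Put $w=s/x_1+x_2/x_1^2$ and $\rho=s/x_1+2x_2/x_1^2$, so that $r_s=-e^{-w}$ and $0\le\rho\le2w$. The right-hand side above equals

$$e^{-w}\left(\frac{v_2^2}{x_1^2}-\rho\,\frac{v_1v_2}{x_1}\right)\ge-\frac{\rho^2}{4}e^{-w}v_1^2\ge-w^2e^{-w}v_1^2\ge-v_1^2,$$

because $w^2e^{-w}\le4/e^2<1$ for $w\ge0$.

*Failure of descent.* We have $f(0,y)=q(y_1)$ and $q(1/4)<0$, so the origin is not a solution. Moreover

$$y_\alpha(0)=(a,0),\qquad a=\frac1{4(1+\alpha)},\qquad\varphi_\alpha(0)=-q(a)-\alpha a^2.$$

For $\tau\in(0,1)$, evaluating $f_\alpha((\tau,0),\cdot)$ at $(a,\tau^{2/3})\in C$ gives

$$\begin{aligned}\varphi_\alpha(\tau,0)&\ge-q(a)+q(\tau)+\tau\big(1-e^{-\tau^{-1/3}}\big)-\alpha(a-\tau)^2-\alpha\tau^{4/3}\\&=\varphi_\alpha(0)+\Big(\frac12+2\alpha a\Big)\tau+o(\tau).\end{aligned}$$

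Taking $\tau=ta$ completes the proof. ■

In this example the right-hand side of (3) at the origin equals $-2a^2$, so (3) fails for every $\alpha>0$. Inequality (4) therefore holds throughout $\mathcal A$ under condition (1), at every point which is not a solution, but the passage from (4) to an actual decrease of the gap function requires further regularity, such as that of Definition 3.1.

## References

1. G. Bigi, M. Castellani and M. Pappalardo, A new solution method for equilibrium problems, *Optimization Methods and Software*, **24** (2009), 895-911.

2. G. Bigi, M. Pappalardo and M. Passacantando, Optimization tools for solving equilibrium problems with nonsmooth data, *Journal of Optimization Theory and Applications*, **171** (2016), 887-905.

3. G. Bigi and M. Passacantando, Gap functions and penalization for solving equilibrium problems with nonlinear constraints, *Computational Optimization and Applications*, **53** (2012), 323-346.

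4. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *The Mathematics Student*, **63** (1994), 123-145.

5. M. Castellani and M. Pappalardo, Gap functions for nonsmooth equilibrium problems, *Taiwanese Journal of Mathematics*, **13** (2009), 1837-1846.

6. J. M. Danskin, The theory of max-min, with applications, *SIAM Journal on Applied Mathematics*, **14** (1966), 641-664.

7. N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, preprint, 1993, arXiv:1107.3806.

8. G. Mastroeni, Gap functions for equilibrium problems, *Journal of Global Optimization*, **27** (2003), 411-426.

9. D. L. Zhu and P. Marcotte, Modified descent methods for solving the monotone variational inequality problem, *Operations Research Letters*, **14** (1993), 111-120.
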